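# High-Dimensional Limit Laws of the Moment-based Divergence Using a Poisson Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the limit laws of the moment-based divergence between sample and population moments when the dimension is proportional to the sample size. The coordinates may depend on each other in any way, provided that every quadratic form has variance at most a constant times its squared Frobenius norm. The result follows from a factorization theorem for the characteristic polynomial of a sample covariance matrix. Asymptotically, this polynomial is a product of independent factors: one for each sample, one for each pair of samples, and a universal log-Gaussian factor. The limit laws of the divergence are therefore infinitely divisible. They need not be Gaussian, and the first five moments of the data do not determine them. The same theorem identifies the point process of outlying eigenvalues and gives a necessary and sufficient condition for the Bai–Yin law.

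## 1. Introduction

Let $\xi\in\mathbb R^d$ have mean $m$ and covariance matrix $S\succ0$. Let $\hat\mu_n$ and $\hat\Sigma_n$ be the mean and covariance matrix of the empirical distribution of $n$ independent copies. Nguyen, Si and Blanchet (2020) build a robust classifier on ambiguity sets that are balls for a moment-based divergence. The ball of radius $\rho$ around $(\hat\mu_n,\hat\Sigma_n)$ contains the true distribution exactly when
$$
\mathbb D_n\triangleq(m-\hat\mu_n)^\top S^{-1}(m-\hat\mu_n)+\operatorname{Tr}[\hat\Sigma_nS^{-1}]-\log\det(\hat\Sigma_nS^{-1})-d
$$
is at most $\rho$. Their Theorem 2.2 shows that, for fixed $d$, the statistic $n\mathbb D_n$ converges to a Gaussian quadratic form determined by the first four moments of $\xi$. It allows arbitrary dependence between the coordinates. We ask what replaces this guarantee when $d$ and $n$ are comparable.

The question concerns order-one fluctuations of the spectrum of a sample covariance matrix. For linear images of independent coordinates, these are described by the central limit theorem of Bai and Silverstein (2004) and its extensions (Najim and Yao, 2016). Gaussian limits are also known for certain unconditional vectors (Guédon et al., 2014), for elliptical vectors (Hu et al., 2019), and under structural conditions that reduce the dependence to a fourth-order correction (Yin and Zhou, 2026).

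Control of quadratic forms alone gives the Marchenko–Pastur law (Bai and Zhou, 2008). Stronger tail assumptions give convergence of the extreme eigenvalues (Chafaï and Tikhomirov, 2018), local laws (Fan et al., 2026) and Tracy–Widom fluctuations (Chen and Lyu, 2026). These results give conditions under which the classical behavior persists. We describe the limit whether or not it persists, assuming only a variance bound.

We prove three main results.

- The normalized characteristic polynomial factorizes asymptotically into independent terms, for any bounded population covariance matrix (Theorem 2.2). Only single samples and pairs of samples contribute non-universal factors.
- Every subsequential limit of the centered divergence has an explicit Lévy–Khintchine representation (Theorem 3.1). This determines the radius needed for any given coverage.
- In the isotropic case, the eigenvalues outside the Marchenko–Pastur support are generated by two independent Poisson processes (Theorem 4.1). This gives the limit law of the largest eigenvalue.

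Section 5 exhibits two distributions whose moments agree through order five and whose limits differ. The proofs are in the appendix.

**Notations.** We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Euclidean, operator, Frobenius and $L^2(\mathbb P)$ norms, and $[n]=\{1,\dots,n\}$. The space $\mathcal H(\Omega)$ of holomorphic functions carries the topology of locally uniform convergence. We write $U_n\approx V_n$ if both sequences are tight and $\mathbb Ef(U_n)-\mathbb Ef(V_n)\to0$ for every bounded continuous $f$.

## 2. Factorization of the Characteristic Polynomial

Our distributional assumption is the second-order correlation condition of Bobkov, Chistyakov and Götze (2020).

**Definition 2.1 (Regular vector).** A random vector $x\in\mathbb R^N$ is *$K$-regular* if $\mathbb E[xx^\top]=I$ and
$$
\operatorname{Var}(x^\top Ax)\le K\|A\|_F^2\qquad\text{for every real symmetric }A.
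$$

The vector need not be centered. The condition holds for independent standardized coordinates with bounded fourth moments. It holds with $K=8$ for every isotropic log-concave vector (Letwin, 2026, Theorem 1.2).

Fix $K\ge1$. For each $n$, take a dimension $N\le Kn$, a $K$-regular vector $x\in\mathbb R^N$, and a matrix $\Gamma\succeq0$ with $\|\Gamma\|\le K$. All three may vary arbitrarily with $n$. For independent copies $x_1,\dots,x_n$ of $x$, put
$$
y_n=\frac Nn,\qquad M=\frac1n\sum_{i=1}^nx_ix_i^\top,\qquad W=\Gamma^{1/2}M\Gamma^{1/2},\qquad Z_i=\frac{x_ix_i^\top-I}{n}.
$$

Let $F=F_n$ be the associated Marchenko–Pastur law. The Stieltjes transform $s(z)$ of the probability measure $\underline F=y_nF+(1-y_n)\delta_0$ is, for $z\in\mathbb C^+$, the unique solution in $\mathbb C^+$ of
$$
z=-\frac1s+\frac1n\operatorname{Tr}[\Gamma(I+s\Gamma)^{-1}]\tag{1}
$$
(Silverstein, 1995). The supports of the laws $F_n$ are uniformly bounded. Fix any compact set $\mathcal I\subset[0,\infty)$ that contains them for all large $n$, and let $\Omega=(\mathbb C\cup\{\infty\})\setminus\mathcal I$. Define
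$$
t(z)=-zs(z),\qquad B(z)=t\Gamma(t\Gamma-z)^{-1},\qquad \Phi(z)=e^{n(t-1)}t^{-n}\det(t\Gamma-z).
$$
By Lemma A.1, $\Phi$ is a single-valued version of $\exp(N\int\log(\lambda-z)\,dF(\lambda))$. We study
$$
\chi_n(z)\triangleq\frac{\det(W-z)}{\Phi(z)}.
$$
This function is holomorphic on $\Omega$ and equals $1$ at infinity. Its zeros are the eigenvalues of $W$ outside $\mathcal I$.

To describe its limit, take $\binom n2$ further pairs $(Z'_e,Z''_e)$ of copies of $Z_1$. Take also real tensors $g_k$, $k\ge3$, with standard Gaussian entries. All these objects are independent. For a symmetric matrix $B$, define
$$
a_i(B)=\operatorname{Tr}[BZ_i],\qquad b_e(B)=\operatorname{Tr}[BZ'_eBZ''_e],\qquad \Xi_k(B)=\sqrt{2/k}\;n^{-k/2}\langle g_k,B^{\otimes k}\rangle,
$$
where the pairing is bilinear. With $\tau(B,B')=\operatorname{Tr}[BB']/n$, we have $\mathbb E\,\Xi_k(B)\Xi_k(B')=\frac2k\tau(B,B')^k$. When $\tau(B,\bar B)<1$, set
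$$
\Psi(B)=\prod_{i=1}^n\big(1+a_i(B)\big)\prod_{e=1}^{\binom n2}\big(1-b_e(B)\big)\;\exp\sum_{k\ge3}\Big(\Xi_k(B)-\frac{\tau(B,B)^k}{k}\Big).\tag{2}
$$

**Theorem 2.2 (Factorization).** As random elements of $\mathcal H(\Omega)$,
$$
\chi_n\approx\chi_n^*,\qquad\text{where}\quad \chi_n^*(z)\triangleq\frac{\Psi(B(z))}{\sqrt{1-\tau(B(z),B(z))}}.
$$

The pairs of data points overlap, but their factors in (2) are independent of each other and of the single-sample factors. The exponential collects all interactions of three or more samples, and it does not depend on the law of $x$.

For Gaussian data, the two products asymptotically supply the missing terms $k=1,2$ of the series, which recovers the Bai–Silverstein limit. In general, some of their factors stay away from $1$ and produce Poisson terms. Expanding $\log\chi_n$ at infinity shows that the statistics $\operatorname{Tr}[W^k]-N\int\lambda^k\,dF$ are tight, with jointly infinitely divisible subsequential limits.

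The proof follows the scheme of Bordenave, Chafaï and García-Zelada (2022), which combines tightness of a characteristic polynomial with convergence of its coefficients. Coste (2023) obtained Poisson factors in this way for sparse matrices with independent entries. We start from the rank-one identity behind the mixed characteristic polynomials of Marcus, Spielman and Srivastava (2015). It leads to centered cycle sums, whose connection with spectral statistics appears, for example, in Banerjee and Ma (2017). The main work is to control these sums with neither independent coordinates nor moments beyond the fourth.

## 3. Asymptotic Guarantee of the Divergence

Let $\eta=S^{-1/2}(\xi-m)$, and let $\eta'$ be an independent copy. Define
$$
a=\frac{|\eta|^2-d}{n},\qquad b=\frac{(\eta^\top\eta')^2+2\eta^\top\eta'-|\eta|^2-|\eta'|^2+d}{n^2},\qquad c_n=-\sum_{j=1}^d\log\Big(1-\frac jn\Big).
$$
If $\eta$ is $K$-regular and $d<n$, the measures
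$$
\nu_{1,n}(du)=n\,u^2\,\mathbb P(a\in du),\qquad \nu_{2,n}(du)=\tbinom n2u^2\,\mathbb P(b\in du)
$$
have uniformly bounded mass. The convergence assumed next therefore always holds along subsequences. We set $\mathbb D_n=\infty$ when $\hat\Sigma_n$ is singular.

**Theorem 3.1 (Limit laws of the divergence).** Suppose that $\eta$ is $K$-regular, that $d/n\to y\in(0,1)$, and that $\nu_{j,n}\to\nu_j$ vaguely for $j=1,2$. Then $\nu_1$ is supported in $[-y,\infty)$ and $\nu_2$ in $[0,y^2]$. Moreover, $\mathbb D_n-c_n$ converges in distribution to a variable $\mathcal L$ with
$$
\log\mathbb Ee^{i\theta\mathcal L}=\frac{i\theta-\theta^2}{2}\sigma^2+\int\frac{e^{i\theta u}(1+u)^{-i\theta}-1}{u^2}\,\nu_1(du)+\int\frac{(1-u)^{-i\theta}-1-i\theta u}{u^2}\,\nu_2(du).\tag{3}
$$
Here $\sigma^2=-2\log(1-y)-2y-y^2$, and the integrands are extended continuously to $u=0$. The limit is Gaussian if and only if both measures are concentrated at $0$.

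Since $\sigma^2>0$, the law of $\mathcal L$ is continuous. The radius $c_n+q$ thus has limiting coverage $\mathbb P(\mathcal L\le q)$. Its leading term $c_n$ is distribution-free, and the law of the data affects only the bounded correction.

The fixed-dimensional chi-square radius is asymptotic to $ny^2/2$, while $c_n/n\to y+(1-y)\log(1-y)>y^2/2$. Its coverage therefore tends to zero throughout the regular class. The corresponding failure of likelihood ratio tests under independent coordinates was shown by Bai et al. (2009).

## 4. Outlying Eigenvalues

We now take $\Gamma=I$ and $y_n\to y\in(0,\infty)$. Write
$$
\lambda_\pm=(1\pm\sqrt y)^2,\qquad \mathcal J(\theta)=1+y+\theta+y/\theta.
$$

**Theorem 4.1 (Outliers and the largest eigenvalue).** Let $x$ be $K$-regular.

(i) Suppose that, vaguely on $\{|\theta|>\sqrt y\}$,
$$
n\,\mathbb P\Big(\frac{|x_1|^2-N}{n}\in\cdot\Big)\to\pi_1,\qquad \binom n2\mathbb P\Big(\frac{|x_1^\top x_2|}{n}\in\cdot\Big)\to\pi_2.
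$$
This always holds along subsequences. Let $\Pi_1,\Pi_2$ be independent Poisson processes with these intensities. On $\mathbb R\setminus(\{0\}\cup[\lambda_-,\lambda_+])$, the point process of eigenvalues of $M$ converges in distribution to
$$
\sum_{\theta\in\Pi_1}\delta_{\mathcal J(\theta)}+\sum_{\theta\in\Pi_2}\big(\delta_{\mathcal J(\theta)}+\delta_{\mathcal J(-\theta)}\big).
$$
For every $\theta>\sqrt y$ that is not an atom of $\pi_1+\pi_2$,
$$
\mathbb P\big(\lambda_{\max}(M)\le\mathcal J(\theta)\big)\to\exp\big(-(\pi_1+\pi_2)(\theta,\infty)\big).
$$

(ii) We have $\lambda_{\max}(M)\to\lambda_+$ in probability if and only if
$$
n\,\mathbb P(|x_1|^2-N>\theta n)+n^2\,\mathbb P(|x_1^\top x_2|>\theta n)\to0\qquad\text{for every }\theta>\sqrt y.
$$

Part (ii) characterizes, among regular vectors, the Bai–Yin law for the largest eigenvalue (Yin, Bai and Krishnaiah, 1988). The process $\Pi_1$ is the analogue of the outliers created by large independent entries (Diaconu, 2023; Han, 2024). The process $\Pi_2$ comes from two samples of typical length that have a large inner product. By the Cauchy–Schwarz inequality, such a pair has $\theta\le y$, so it can create outliers only when $y>1$.

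## 5. An Explicit Example

For $d=4^j$, there are $d/2+1$ orthonormal bases of $\mathbb R^d$ such that vectors from different bases have inner product $\pm d^{-1/2}$ (Calderbank et al., 1997). Let $\eta^{\rm K}$ be uniform on these vectors and their negatives, scaled to length $\sqrt d$. Let $\eta^{\rm S}$ be uniform on the sphere of radius $\sqrt d$.

**Proposition 5.1 (Five moments do not determine the limit).** The two vectors are $2$-regular and have the same moments through order five. Let $d/n\to y$, and let $P$ be Poisson with mean $y^{-2}$.

(i) If $y<1$, the limits of $\mathbb D_n-c_n$ are
$$
\mathcal L^{\rm S}=\mathcal N\Big(\frac{\sigma^2+y^2}2,\ \sigma^2+y^2\Big),\qquad \mathcal L^{\rm K}=\mathcal N\Big(\frac{\sigma^2}2,\ \sigma^2\Big)-P\log(1-y^2)-1,
$$
where $P$ is independent of the Gaussian term.

(ii) If $y>1$, then $\lambda_{\max}(M)\to\lambda_+$ for $x=\eta^{\rm S}$. For $x=\eta^{\rm K}$, its limit in distribution equals $\lambda_+$ with probability $e^{-1/y^2}$ and $2+2y$ otherwise.

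The fixed-dimensional theorem assigns these two distributions the same limit for every such $d$. In proportional dimension, no radius computed from the first five moments can be asymptotically exact at all levels for both. Our results identify the correct quantiles through $\nu_1$ and $\nu_2$. They do not provide estimators of these measures.

## A. Proofs of Section 2

Constants $C,c>0$ do not depend on $n$. We write $U\lesssim V$ for $U\le C(\log n)^CV$. Let $Z=(xx^\top-I)/n$. For complex matrices $A$ and scalar random variables $h$, regularity and duality give
$$
\mathbb E|\operatorname{Tr}[AZ]|^2\le Kn^{-2}\|A\|_F^2,\qquad \|\mathbb E[hZ]\|_F\le\sqrt K\,n^{-1}\|h\|_2.\tag{A.1}
$$
By tensorization, a multilinear form in $k$ independent copies of $Z$ has second moment at most $(K/n^2)^k$ times the squared Euclidean norm of its coefficients.

For fixed $\epsilon>0$, we have $\|Z\|_F^2\le C_\epsilon(\operatorname{Tr}Z)^2$ whenever $|x|^2>N+\epsilon n$. Hence
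$$
\mathbb E\big[\|Z\|_F^2\,\mathbf 1\{|x|^2>N+\epsilon n\}\big]\le C_\epsilon/n.\tag{A.2}
$$

We use three results from the literature.

- **Matrix Chernoff bound** (Tropp, 2012). Let $V$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $L$, with $\|\mathbb EV\|\le1$. Then $\mathbb P(\|V\|\ge u)\le N(e/u)^{u/L}$ for $u\ge e$.
- **Principle of conditioning** (Jakubowski, 1986). If an adapted array satisfies $\prod_m\mathbb E[e^{iU_{nm}}\mid\mathcal F_{n,m-1}]\to\gamma$ in probability for a constant $\gamma\ne0$, then $\mathbb E\exp(i\sum_mU_{nm})\to\gamma$.
- **Levinson's theorem** (Levinson, 1940, Theorem XLIII), in a special case. For fixed $A,c$, the holomorphic functions on an open set that satisfy $\log|f(z)|\le A|\operatorname{Im}z|^{-c}$ are locally uniformly bounded.

### A.1. An exact expansion

**Lemma A.1 (Deterministic quantities).** Let $R=(t\Gamma-z)^{-1}$. The functions $t,R,B$ are holomorphic on $\Omega$. The function $\Phi$ is holomorphic and zero-free on $\Omega\setminus\{\infty\}$, with
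$$
\Phi'/\Phi=-\operatorname{Tr}R=-N\int\frac{dF(\lambda)}{\lambda-z},\qquad \lim_{z\to\infty}\frac{\Phi(z)}{(-z)^N}=1.
$$
On each compact subset of $\Omega$, we have $\|B\|\le C$ and $\tau(B,\bar B)\le1-c$.

*Proof.* By definition, $t=1-y_n\int\lambda(\lambda-z)^{-1}dF$ and $B=I+zR$. Equation (1) reads
$$
t=1-\operatorname{Tr}[B]/n,\qquad\text{or equivalently}\qquad t\,(1+\operatorname{Tr}[\Gamma R]/n)=1.\tag{A.3}
$$
These identities give the formula for $\operatorname{Tr}R$.

Since $\operatorname{Im}t\le0$ on $\mathbb C^+$, each eigenvalue $(t\gamma-z)^{-1}$ of $R$ is the Stieltjes transform of a probability measure. These measures average to $F$, so they are supported in $\mathcal I$. Thus $R$ and $B$ extend to $\Omega$, with norms at most $C/\operatorname{dist}(z,\mathcal I)$. By (A.3), $|t|\ge c$ on compact sets.

When we differentiate $\log\Phi$, the terms containing $t'$ cancel by (A.3). The limit at infinity follows from $t(\infty)=1$. Finally, the imaginary part of (1) gives
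$$
1-\tau(B,\bar B)=\frac{|s|^2\operatorname{Im}z}{\operatorname{Im}s}=\frac{|t|^2}{\int|z|^2|\lambda-z|^{-2}\,d\underline F(\lambda)}\ge\frac{|t|^2}{1+|z|^2/\operatorname{dist}(z,\mathcal I)^2}.
$$
The inequality extends to the rest of $\Omega$ by continuity. ∎

For $J\subset[n]$, define
$$
D_J(B)=\sum_{\pi\in\operatorname{Sym}(J)}\operatorname{sgn}(\pi)\prod_{\text{cycles }(i_1\dots i_r)\text{ of }\pi}\operatorname{Tr}[BZ_{i_1}\cdots BZ_{i_r}],\qquad H_k(B)=\sum_{|J|=k}D_J(B),
$$
with $H_0=1$. Thus $D_J$ is the coefficient of $\prod_{i\in J}\epsilon_i$ in $\det(I+\sum_{i\in J}\epsilon_iBZ_i)$.

For $|J|=k$, this coefficient is $k!$ times the trace of $\bigotimes_{i\in J}BZ_i$ against the antisymmetrizing projection, which has rank $\binom Nk$. Different $D_J$ are orthogonal in $L^2$, because each is centered in each of its variables. Therefore
$$
\|H_k(B)\|_2^2\le\binom nk\Big(\frac K{n^2}\Big)^k(k!)^2\binom Nk\|B\|^{2k}\le(K\|B\|)^{2k}.\tag{A.4}
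$$

**Lemma A.2 (Expansion near infinity).** There is $z_0<0$ such that, for each fixed $z\le z_0$, the matrix $B=B(z)$ satisfies $\|B\|\le1/(10K)$ and
$$
\Big\|\chi_n(z)-(1-\tau(B,B))^{-1/2}\sum_kH_k(B)\Big\|_2\to0.
$$

*Proof.* Let $f(A)=\det(\Gamma A-z)$, and let $\partial_A$ denote the derivative in direction $A$. Since $f$ is affine along every rank-one direction,
$$
\det(W-z)=\prod_{i=1}^n(1+\partial_{x_ix_i^\top/n})f(0)=\sum_{J\subset[n]}(1+\partial_I/n)^{n-|J|}\prod_{i\in J}\partial_{Z_i}f(0).
$$
Put $B_\zeta=\zeta\Gamma(\zeta\Gamma-z)^{-1}$. Then
$$
\prod_{i\in J}\partial_{Z_i}f(\zeta I)=\det(\zeta\Gamma-z)\,\zeta^{-|J|}D_J(B_\zeta),
$$
which is a polynomial in $\zeta$. Every polynomial $h$ satisfies
$$
(1+\partial/n)^\ell h(0)=\frac{\ell!}{n^\ell}\frac1{2\pi i}\oint h(\zeta)e^{n\zeta}\zeta^{-\ell-1}d\zeta,
$$
as one checks on monomials. Integrating over $\zeta=te^{i\theta}$ yields
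$$
\chi_n(z)=\frac{n!\,e^n}{2\pi n^n}\int_{-\pi}^{\pi}\varphi(\theta)\sum_{k=0}^n\omega_kH_k(B_{te^{i\theta}})\,d\theta.\tag{A.5}
$$
Here $\omega_k=(n-k)!\,n^k/n!\le e^k$ and
$$
\varphi(\theta)=e^{nt(e^{i\theta}-1)-in\theta}\det(I-B+e^{i\theta}B).
$$

Choose $z_0$ so that $t\in[1/2,1]$ and $\|B_\zeta\|\le1/(10K)$ whenever $z\le z_0$ and $|\zeta|\le2$. By (A.4), the sum in (A.5) is a uniformly bounded $L^2$-valued holomorphic function of $\zeta$ on that disc. Cauchy's estimate and $\omega_k\to1$ show that it is within $C|\theta|+o(1)$ of $\sum_kH_k(B)$ in $L^2$.

The function $\varphi$ is the characteristic function of a Poisson variable plus independent Bernoulli variables, minus $n$. By (A.3), the mean is $0$ and the variance is $n(1-\tau(B,B))$. Taylor's formula gives
$$
\varphi(\theta/\sqrt n)-e^{-(1-\tau(B,B))\theta^2/2}\to0,
$$
and the Poisson factor gives $|\varphi(\theta)|\le e^{-cn\theta^2}$. Dominated convergence and Stirling's formula finish the proof. ∎

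### A.2. Cycle sums

In this subsection, the matrices $B$ and $B'$ are deterministic, real and symmetric, with norm at most $1$. Let $C_r(B)$ be the sum of $\operatorname{Tr}[BZ_{i_1}\cdots BZ_{i_r}]$ over tuples of distinct indices modulo rotation.

**Lemma A.3 (Covariance of long cycles).** For fixed $r\ge3$,
$$
\mathbb E\,C_r(B)C_r(B')=\tfrac2r\,\tau(B,B')^r+o(1).
$$

*Proof.* Write $n^2\,\mathbb E[Z_{ab}Z_{cd}]=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}+\kappa_{abcd}$, where
$$
\kappa_{abcd}=\mathbb E[x^{\otimes4}]_{abcd}-\delta_{ab}\delta_{cd}-\delta_{ac}\delta_{bd}-\delta_{ad}\delta_{bc}.
$$
The tensor $\kappa$ is fully symmetric. By (A.1), every flattening of it with two indices on each side has operator norm at most $K+2$. Hence flattenings with one index on one side have norm $O(\sqrt N)$. Each of the three tensors in the decomposition has Frobenius norm $O(N)$.

Only cycles on the same vertex set contribute to the covariance. For two such cycles, $n^{2r}$ times the expectation is a sum of $3^r$ tensor contractions. Each vertex carries one of the three tensors, and the edges of the two cycles carry $B$ and $B'$.

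Suppose that some vertex carries $\kappa$. Order the vertices along the first cycle, with that vertex second. Contract the vertices one at a time, in the manner of Mingo and Speicher (2012). Each step multiplies the Euclidean norm by at most the operator norm of the flattening from earlier edges to later edges, which is $O(N)$. Since $r\ge3$, the second vertex has both an earlier and a later neighbor, so its factor is $O(\sqrt N)$. The contraction is therefore $O(N^{r-1/2})$.

A contraction without $\kappa$ is a product of traces $\operatorname{Tr}[(BB')^j]$ whose exponents sum to $r$. It is $O(N^{r-1})$ unless all exponents equal $1$. That happens only when the two cycles agree up to orientation, and then for exactly one choice of pairings. The covariance is thus
$$
\binom nrn^{-2r}\Big(2(r-1)!\,\operatorname{Tr}[BB']^r+O(N^{r-1/2})\Big).\qquad∎
$$

We next truncate. Let $\mathbf 1_i=\mathbf 1\{|x_i|^2\le N+n\}$, and put
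$$
\tilde x_i=x_i\mathbf 1_i,\qquad \tilde Z_i=Z_i\mathbf 1_i-\mathbb E[Z_i\mathbf 1_i].
$$
The matrices $\tilde Z_i$ satisfy (A.1). They have the form $(\tilde x_i\tilde x_i^\top+E_i)/n$ with $\|E_i\|\le C$, so their nuclear and Frobenius norms are bounded. By (A.2), $\mathbb E\|Z_i-\tilde Z_i\|_F^2\le C/n$.

Define $\tilde D_J$, $\tilde H_k$ and $\tilde C_r$ by using $\tilde Z_i$ in cycles of length at least two and keeping $Z_i$ in cycles of length one. A cycle trace of length $r$ has second moment at most $(K\|B\|_F^2/n^2)^r=O(n^{-r})$. If $r\ge2$ and one factor is replaced by $Z_i-\tilde Z_i$, conditioning on that factor gives the bound
$$
Cn^{-2(r-1)}N^{r-2}\,\mathbb E\|Z_i-\tilde Z_i\|_F^2=O(n^{-r-1}).
$$
Telescoping and orthogonality now give, for fixed $k$ and $r$,
$$
\|H_k-\tilde H_k\|_2^2+\|C_r-\tilde C_r\|_2^2=O(1/n).\tag{A.6}
$$

Put $\Lambda=1+\|n^{-1}\sum_i\tilde x_i\tilde x_i^\top\|$. By the matrix Chernoff bound, $\mathbb E\Lambda^p\lesssim1$ for fixed $p$, and $\mathbb E[\Lambda^p\mathbf 1\{\Lambda>\log^2n\}]$ decays faster than any power of $n$. For $A\subset[n]$, define
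$$
P_r(A)=\sum_{i_1,\dots,i_r\in A\text{ distinct}}B\tilde Z_{i_1}B\cdots\tilde Z_{i_r}B.
$$

**Lemma A.4 (Bounds on path sums).** Fix $r\ge1$.

(i) For $j\notin A$, we have $P_r(A\cup\{j\})-P_r(A)=L(\tilde Z_j)$. The linear map $L$ depends only on $(x_i)_{i\in A}$ and has norm at most $C\Lambda^r$ with respect to $\|\cdot\|_F$.

(ii) Let $\emptyset\ne Q\subset[r]$. If the terms of $P_r(A)$ are multiplied by weights $h((i_q)_{q\in Q})$, the resulting matrix has Frobenius norm at most $C\Lambda^r|h|$.

(iii) If $r\ge2$, then $\mathbb E(u^\top P_r(A)u)^4\lesssim n^{-2}$, uniformly over unit vectors $u$.

*Proof.* The form of $\tilde Z_i$ gives, for every subset $A$,
$$
\Big\|\sum_{i\in A}\tilde Z_i\Big\|+\Big\|\sum_{i\in A}\tilde Z_i^2\Big\|\le C\Lambda,\qquad \Big\|\sum_{i\in A}h_i\tilde Z_i\Big\|_F\le C\Lambda|h|.\tag{A.7}
$$
For the last bound, write $\sum h_i\tilde x_i\tilde x_i^\top=\tilde X\operatorname{diag}(h)\tilde X^\top$, where $\tilde X$ has columns $\tilde x_i$.

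We use the standard decoupling by a random partition. Color the indices independently and uniformly with $r$ colors. A sum over distinct tuples equals $r^r$ times the expected sum in which $i_q$ ranges freely over color class $q$. By convexity, it suffices to treat a fixed coloring. The unweighted sum is then $BS_1B\cdots S_rB$, where $S_q$ sums $\tilde Z_i$ over class $q$. Claim (i) follows, since $\tilde Z_j$ enters only one factor.

For (ii), first sum the positions outside $Q$. Apply the last bound in (A.7) at the last position of $Q$. At each earlier position of $Q$, apply
$$
\Big\|\sum_i\tilde Z_iA_i\Big\|_F^2\le\Big\|\sum_i\tilde Z_i^2\Big\|\sum_i\|A_i\|_F^2.
$$

For (iii), let $v=BS_2B\cdots S_rBu$, which is independent of $S_1$. Expanding the fourth moment of a sum of independent centered terms gives
$$
\mathbb E(u^\top BS_1v)^4\le Cn^{-2}\,\mathbb E|v|^4+Cn^{-3}\,\mathbb E\big[(u^\top B\tilde x)^4(\tilde x^\top v)^4\big],
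$$
where $\tilde x$ is independent of $v$. For fixed $\tilde x$, applying (A.1) to $S_2$ gives $\mathbb E(\tilde x^\top v)^2\lesssim1$. We also have $(\tilde x^\top v)^2\le Cn\Lambda^{2r}$. Splitting at $\Lambda=\log^2n$ therefore gives $\mathbb E(\tilde x^\top v)^4\lesssim n$. The claim follows from $\mathbb E(u^\top B\tilde x)^4\le K+1$ and $\mathbb E|v|^4\lesssim1$. ∎

From here to the end of Appendix A, $m$ denotes a sample index and $\mathcal F_m=\sigma(x_1,\dots,x_m)$. Grouping signed cycles by their largest index gives the martingale differences
$$
X_m^{(1)}=\operatorname{Tr}[BZ_m],\qquad X_m^{(r)}=(-1)^{r-1}\operatorname{Tr}\big[\tilde Z_mP_{r-1}([m-1])\big]\quad(r\ge2).
$$
They satisfy
$$
\mathbb E(X_m^{(r)})^2\le C/n\quad(r\ge1),\qquad \mathbb E(X_m^{(r)})^4\lesssim n^{-2}\quad(r\ge3).\tag{A.8}
$$
The first bound follows from orthogonality. For the second, condition on $x_m$, diagonalize $\tilde Z_m$, and use its bounded nuclear norm with Lemma A.4(iii).

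**Lemma A.5 (Product form).** For fixed $k$, the difference between $H_k(B)$ and the coefficient of $w^k$ in $\prod_{m=1}^n(1+\sum_{r\ge1}w^rX_m^{(r)})$ tends to zero in probability.

*Proof.* Let $\tilde H_k[A]$ be the sum of $\tilde D_J$ over $J\subset A$ with $|J|=k$. Expand $\tilde H_k[[m]]-\tilde H_k[[m-1]]$ according to the cycle $(m,i_1,\dots,i_{r-1})$ that contains $m$. Its signed trace is multiplied by $\tilde H_{k-r}[[m-1]\setminus\{i_1,\dots,i_{r-1}\}]$. By inclusion–exclusion, this multiplier equals
$$
\sum_{Q\subset[r-1]}(-1)^{|Q|}h_Q((i_q)_{q\in Q}),
$$
where $h_Q$ sums $\tilde D_J$ over the sets $J\subset[m-1]$ of size $k-r$ that contain the indicated indices. Each $J$ occurs in boundedly many entries of $h_Q$, so orthogonality gives $\mathbb E|h_Q|^2\le C$.

Separating the terms with $Q=\emptyset$, we obtain
$$
\tilde H_k[[m]]-\tilde H_k[[m-1]]=\sum_{r=1}^kX_m^{(r)}\tilde H_{k-r}[[m-1]]+\operatorname{Tr}[\tilde Z_mA_m].\tag{A.9}
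$$
The matrix $A_m$ is $\mathcal F_{m-1}$-measurable. By Lemma A.4(ii), $\|A_m\|_F\le\Lambda^k\gamma_m$ with $\mathbb E\gamma_m^2\le C$. By (A.1), the conditional variances of the last term sum to $O_{\mathbb P}(\Lambda^{2k}/n)=o_{\mathbb P}(1)$.

The coefficients of the partial products satisfy (A.9) without its last term. Let $\Delta_{k,m}$ be the difference between the two solutions, so that $\Delta_{0,m}=0$. Suppose that $\max_m|\Delta_{\ell,m}|=o_{\mathbb P}(1)$ for all $\ell<k$. By (A.8), the conditional variances of the conditionally centered increments of $\Delta_{k,m}$ then sum to $o_{\mathbb P}(1)$.

Stop just before this predictable sum exceeds a small constant, and apply Doob's inequality. This gives $\max_m|\Delta_{k,m}|=o_{\mathbb P}(1)$. Induction and (A.6) complete the proof. ∎

Now fix matrices $B^1,\dots,B^p$ and an integer $k_0\ge3$. Collect the variables $X_m^{(r)}(B^l)$, for $r\le k_0$ and $l\le p$, into a vector
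$$
X_m=(\alpha_m,\beta_m,\delta_m),
$$
whose blocks correspond to $r=1$, $r=2$ and $r\ge3$. Then $\beta_m=\sum_{j<m}\beta_{mj}$, where $\beta_{mj}=-(\operatorname{Tr}[B^l\tilde Z_mB^l\tilde Z_j])_{l\le p}$. Let $V$ be the covariance matrix of $\Xi=(\Xi_r(B^l))_{3\le r\le k_0,\,l\le p}$.

**Lemma A.6 (Separation of the three contributions).** Let $\psi$ be a smooth complex function with $\psi(0)=0$ and bounded derivatives of orders one to three. Put $f_m=\mathbb E[\psi(X_m)\mid\mathcal F_{m-1}]$ and
$$
\Theta_n=n\,\mathbb E\psi(\alpha_1,0,0)+\tbinom n2\mathbb E\psi(0,\beta_{21},0)+\tfrac12\langle\nabla^2_{\delta\delta}\psi(0),V\rangle.
$$
Then $\Theta_n=O(1)$. Moreover, $\sum_mf_m-\Theta_n\to0$ and $\sum_m|f_m|^2\to0$ in probability.

*Proof.* *Concentration.* For $j<m$, let $X_m^{-j}$ and $f_m^{-j}$ be the quantities obtained by omitting sample $j$. By Lemma A.4(i), each coordinate of $X_m-X_m^{-j}$ has the form $\operatorname{Tr}[\tilde Z_mL(\tilde Z_j)]$, with $L=0$ in the first block. Taylor's formula and (A.1) give
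$$
f_m-f_m^{-j}=\sum_{\text{coordinates}}\operatorname{Tr}[A\,L(\tilde Z_j)]+O(\Lambda^{2k_0}n^{-2}),\qquad A=\mathbb E_{x_m}\big[\partial\psi(X_m^{-j})\tilde Z_m\big].
$$
Both $A$ and $L$ are independent of $x_j$, and $\|A\|_F\le C/n$ by (A.1). Applying (A.1) in $x_j$ gives $\mathbb E|f_m-f_m^{-j}|^2\lesssim n^{-4}$.

The Efron–Stein inequality yields $\operatorname{Var}f_m\lesssim n^{-3}$. Hence $\|\sum_m(f_m-\mathbb Ef_m)\|_2\lesssim n^{-1/2}$. Since $X_m$ is centered, (A.8) gives $|\mathbb Ef_m|\le C/n$, so $\sum_m\mathbb E|f_m|^2\to0$.

*The mean.* It remains to show that $\sum_m\mathbb E\psi(X_m)=\Theta_n+o(1)$, which also gives $\Theta_n=O(1)$. The linear Taylor term of $\psi$ contributes zero to both sides. For the quadratic term, the claim follows from orthogonality, Lemma A.3 and (A.6).

Let $\psi_3$ be the Taylor remainder. Its Hessian is Lipschitz and has norm at most $C\min(1,|v|)$ at $v$. Therefore
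$$
|\psi_3(v+v')-\psi_3(v)-\psi_3(v')|\le C|v||v'|\big(\min(1,|v|)+|v'|\big).\tag{A.10}
$$
Take $v=(\alpha_m,\beta_m,0)$ and $v'=(0,0,\delta_m)$. By Hölder's inequality and (A.8), the expected right side is at most
$$
C(\mathbb E|v|^2)^{3/4}(\mathbb E|v'|^4)^{1/4}+C(\mathbb E|v|^2)^{1/2}(\mathbb E|v'|^4)^{1/2}\lesssim n^{-5/4}.
$$
We also have $\mathbb E|\psi_3(v')|\le C\,\mathbb E|v'|^3\lesssim n^{-3/2}$.

Given $x_m$, the vectors $\beta_{mj}$ are independent and centered, with second moments at most $C/n^2$. Thus (A.10) separates $\alpha_m$ from $\beta_m$ at an expected cost of at most
$$
C\,\mathbb E\big[|\alpha_m|^2|\beta_m|+|\alpha_m||\beta_m|^2\big]=O(n^{-3/2}).
$$

Finally, let $v$ be a partial sum of the vectors $(0,\beta_{mj},0)$, and let $v'$ be the next term. Then
$$
\psi_3(v+v')-\psi_3(v)-\psi_3(v')=\nabla\psi_3(v)\cdot v'+O(|v||v'|^2).
$$
Conditioning on $x_m$ shows that the expectation is $O(n^{-5/2})$. Summing over $j$, we conclude that, uniformly in $m$,
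$$
\mathbb E\psi_3(X_m)=\mathbb E\psi_3(\alpha_1,0,0)+(m-1)\,\mathbb E\psi_3(0,\beta_{21},0)+o(1/n).
$$
Summing over $m$ proves the claim. ∎

### A.3. A resolvent bound

The next lemma combines standard leave-one-out estimates with the stability argument of Haagerup and Thorbjørnsen (2005).

**Lemma A.7 (Resolvent bound).** Let $G=(W-z)^{-1}$. For non-real $z$ in any bounded set,
$$
\mathbb E|\operatorname{Tr}G-\operatorname{Tr}R|\le C|\operatorname{Im}z|^{-C}.
$$

*Proof.* By conjugation, assume $v=\operatorname{Im}z>0$. Let $\wp$ denote any bound of the form $Cv^{-C}$. Put
$$
r_i=\Gamma^{1/2}x_i/\sqrt n,\quad G_i=(W-r_ir_i^\top-z)^{-1},\quad q_i=r_i^\top G_ir_i,\quad u_i=(1+q_i)^{-1}.
$$
Since $\operatorname{Im}(zq_i)\ge0$, we have $|u_i|\le|z|/v$. The same bound holds if $q_i$ is replaced by any conditional expectation of $q_i$.

For deterministic $A$, put $p_i=r_i^\top G_iAG_ir_i$. Then $\operatorname{Tr}[A(G-G_i)]=-u_ip_i$. Its modulus is at most $\|A\|/v$, because $|p_i|\le\|A\|\operatorname{Im}q_i/v$. Let a superscript $\circ$ denote integration in $x_i$. By (A.1),
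$$
u_ip_i-\frac{p_i^\circ}{1+q_i^\circ}=\frac{p_i-p_i^\circ-u_ip_i(q_i-q_i^\circ)}{1+q_i^\circ}
$$
has second moment at most $\wp\|A\|^2/n$. The Efron–Stein inequality gives $\operatorname{Var}\operatorname{Tr}[AG]\le\wp\|A\|^2$, and likewise for $G_1$. Using (A.1) once more,
$$
\operatorname{Var}(r_1^\top AG_1r_1)\le\wp\|A\|^2/n,\qquad \operatorname{Var}u_1\le\wp/n.
$$

Let $\hat t=\mathbb Eu_1$ and $\hat R=(\hat t\Gamma-z)^{-1}$. Since $\operatorname{Im}\hat t\le0$, we have $\|\hat R\|\le1/v$. The identities $G-\hat R=G(\hat t\Gamma-W)\hat R$ and $Gr_i=u_iG_ir_i$ give
$$
\mathbb E\operatorname{Tr}[G-\hat R]=\hat t\,\mathbb E\operatorname{Tr}[\Gamma\hat R(G-G_1)]-n\,\mathbb E\big[(u_1-\hat t)\,r_1^\top\hat RG_1r_1\big]=O(\wp).
$$

We also have $N+z\,\mathbb E\operatorname{Tr}G=n(1-\hat t)$. Hence $\hat s=-\hat t/z$ is the Stieltjes transform of the expected spectral law of the Gram matrix $(r_i^\top r_j)$. That law has mean at most $K^2$, so $\operatorname{Im}\hat s\ge cv$. Combining the last two identities gives
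$$
z'\triangleq-\frac1{\hat s}+\frac1n\operatorname{Tr}[\Gamma(I+\hat s\Gamma)^{-1}]=z+O(\wp/n).
$$

If $|z'-z|\le v/2$, uniqueness in (1) gives $\hat s=s(z')$. Otherwise, we use $|\hat s-s(z)|\le2/v$. In both cases, $|\hat s-s(z)|\le4|z'-z|/v^2$. Thus $\mathbb E\operatorname{Tr}G-\operatorname{Tr}R=n(\hat s-s)=O(\wp)$, and the variance bound completes the proof. ∎

### A.4. Proof of Theorem 2.2

*Tightness.* By independence in (2),
$$
\mathbb E|\Psi(B)|^2=(1+\mathbb E|a_1(B)|^2)^n\,(1+\mathbb E|b_1(B)|^2)^{\binom n2}\exp\sum_{k\ge3}\tfrac2k\tau(B,\bar B)^k.\tag{A.11}
$$
By (A.1) and Lemma A.1, $\mathbb E|\chi_n^*|^2$ is locally bounded on $\Omega$, uniformly in $n$. The submean inequality and Montel's theorem show that $\chi_n^*$ is tight.

Next, $\chi_n'/\chi_n=\operatorname{Tr}R-\operatorname{Tr}G$. Multiply the bound of Lemma A.7 by $|\operatorname{Im}z|^C$, integrate it over a disc, and apply the submean inequality. On any bounded set, this gives
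$$
|\chi_n'(z)/\chi_n(z)|\le T_n|\operatorname{Im}z|^{-C}
$$
with $T_n$ tight. The logarithmic derivative is holomorphic for $\operatorname{Re}z<0$. By Levinson's theorem, its supremum on the segment $[z_0-i,z_0+i]$ is tight. The variables $\chi_n(z_0)$ are tight by Lemma A.2 and (A.4).

Integrating from $z_0$ to $z_0\pm i$, then horizontally and then vertically, gives $\log|\chi_n(z)|\le T_n'|\operatorname{Im}z|^{-C}$ on bounded sets, with $T_n'$ tight. Levinson's theorem now controls $\chi_n$ on compact subsets of $\mathbb C\setminus\mathcal I$. The maximum principle controls it near infinity. Hence $\chi_n$ is tight in $\mathcal H(\Omega)$.

*Coefficients.* Fix $z_1,\dots,z_p\le z_0$, and put $B^l=B(z_l)$. Write $\Psi(wB)=\sum_kw^kH_k^*(B)$. By (A.11) on $|w|=2$, we have $\|H_k^*(B^l)\|_2\le C2^{-k}$. We claim that, for fixed $k_0\ge3$,
$$
(H_k(B^l))_{k\le k_0,\,l\le p}\approx(H_k^*(B^l))_{k\le k_0,\,l\le p}.\tag{A.12}
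$$

The first $k_0$ coefficients of a power series with constant term $1$, and those of its formal logarithm, are polynomial functions of each other. By Lemma A.5, it suffices to compare the formal logarithms of the two products.

Fix a real linear combination of their first $k_0$ coefficients, over all $l\le p$. For the product in Lemma A.5, it equals $\sum_m\phi(X_m)$, where $\phi$ is a fixed polynomial with $\phi(0)=0$. For (2), the same combination equals
$$
\sum_i\phi(a_i,0,0)+\sum_e\phi(0,-b_e,0)+\nabla_\delta\phi(0)\cdot\Xi+\tfrac12\langle\nabla^2_{\delta\delta}\phi(0),V\rangle,\tag{A.13}
$$
where $a_i=(a_i(B^l))_l$ and $b_e=(b_e(B^l))_l$. To check the last term, note that the quadratic part of $\log(1+\sum_{r\ge3}w^r\Xi_r(B))$ has expectation $-\sum_{r\ge3}w^{2r}\tau(B,B)^r/r$.

Multiply $\phi$ by a smooth compactly supported cutoff that equals $1$ on a ball of radius $\varrho$. By the second-moment bounds, this changes either sum with probability at most $C/\varrho^2$. Put $\psi=e^{i\phi}-1$. Lemma A.6 gives $\prod_m(1+f_m)-e^{\Theta_n}\to0$ in probability. Applying the principle of conditioning along subsequences on which $\Theta_n$ converges, we obtain
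$$
\mathbb E\exp\Big(i\sum_m\phi(X_m)\Big)=e^{\Theta_n}+o(1).
$$

By independence, the corresponding expectation for (A.13) is
$$
\big(1+\mathbb E\psi(a_1,0,0)\big)^n\big(1+\mathbb E\psi(0,-b_1,0)\big)^{\binom n2}\exp\big(\tfrac12\langle\nabla^2_{\delta\delta}\psi(0),V\rangle\big).
$$
Couple $-b_1$ with its truncated version $\beta_{21}$. Both are centered with $L^2$ norm $O(n^{-1})$, and their difference has $L^2$ norm $O(n^{-3/2})$. Replacing one by the other therefore changes $\mathbb E\psi$ by $O(n^{-5/2})$. The last display thus also equals $e^{\Theta_n}+o(1)$. Letting $\varrho\to\infty$ and applying Lévy's continuity theorem along subsequences proves (A.12).

*Identification.* The geometric tail bounds for $H_k$ and $H_k^*$, together with (A.12) and Lemma A.2, give
$$
(\chi_n(z_l))_{l\le p}\approx(\chi_n^*(z_l))_{l\le p}.
$$
Along any subsequence on which both functions converge in law, the two limits have the same finite-dimensional distributions on $(-\infty,z_0]$. Since $\Omega$ is connected, evaluation at the rational points of this half-line is a continuous injection of the Polish space $\mathcal H(\Omega)$ into $\mathbb C^{\mathbb N}$. It therefore determines Borel laws, and the two limits agree. ∎

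## B. Proof of Section 3

*Proof of Theorem 3.1.* Take $x=(1,\eta)$, $N=d+1$ and $\Gamma=I$. This vector is $\max(2K,4)$-regular, because
$$
\operatorname{Var}(\eta^\top A\eta+2v^\top\eta)\le2K\|A\|_F^2+8|v|^2.
$$
The variables $a_i=a_i(I)$ and $b_e=b_e(I)$ are copies of $a$ and $b$, so (A.1) bounds the masses of $\nu_{1,n}$ and $\nu_{2,n}$. The Schur complement formula gives
$$
\mathbb D_n=\operatorname{Tr}M-N-\log\det M.
$$

Since $y<1$, we may choose $\mathcal I$ with $0\notin\mathcal I$. Then $t(0)=1-y_n$, $B(0)=I$ and $\Phi(0)=e^{-N}(1-y_n)^{N-n}$. By Stirling's formula,
$$
e^{-c_n}=\frac{n!}{(n-N)!\,n^N}=(1+o(1))\,\Phi(0)(1-y_n)^{-1/2}.
$$
The continuous functional $\chi\mapsto-\partial_\zeta\chi(1/\zeta)|_{\zeta=0}$ takes the value $\operatorname{Tr}M-N$ at $\chi_n$ and the value $\sum_ia_i$ at $\chi_n^*$. Theorem 2.2 therefore gives
$$
\big(\operatorname{Tr}M-N,\ e^{c_n}\det M\big)\approx\Big(\sum_ia_i,\ \Psi(I)\Big).\tag{B.1}
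$$

We always have $a\ge-y_n$. If both vectors of a pair have squared norm at most $N+\epsilon n$, then $-o(1)\le b\le(y+\epsilon)^2+o(1)$. By (A.1) and (A.2), the complementary event contributes $O(n^{-3})$ to $\mathbb Eb^2$. This proves the assertions on the supports. It also shows that, for each $\epsilon>0$, all $b_e$ lie in $[-\epsilon,y^2+\epsilon]$ with probability tending to one.

On that event, for small $\epsilon$,
$$
\sum_ia_i-\log\Psi(I)=\sum_i\big(a_i-\log(1+a_i)\big)-\sum_e\log(1-b_e)-\sum_{k\ge3}\Big(\Xi_k(I)-\frac{y_n^k}{k}\Big).
$$
Replace $\log(1-u)$ by a bounded continuous function that agrees with it on $[-\epsilon,y^2+\epsilon]$. All summands are independent and $\mathbb Eb=0$. Hence the logarithm of the characteristic function is (3), with $\nu_{j,n}$ in place of $\nu_j$ and with the modified logarithm, up to $o(1)$.

The integrands are continuous and vanish at infinity, so vague convergence gives (3). This limit is continuous at $\theta=0$. In particular, $\log\Psi(I)$ is tight, and we may take logarithms in (B.1) to obtain $\mathbb D_n-c_n\to\mathcal L$ in distribution.

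The Lévy measure of $\mathcal L$ is the sum of the images of $u^{-2}\nu_1(du)$ and $u^{-2}\nu_2(du)$, restricted to $u\ne0$, under $u-\log(1+u)$ and $-\log(1-u)$. Both maps vanish only at $0$. This proves the criterion for a Gaussian limit. ∎

## C. Proof of Section 4

*Proof of Theorem 4.1.* For $\Gamma=I$, we have $B(z)=w(z)I$. Equation (A.3) and Lemma A.1 give
$$
z=1+y_n-y_nw-1/w,\qquad |w|<y_n^{-1/2}.
$$
This is a conformal map of that disc onto the complement of $[(1-\sqrt{y_n})^2,(1+\sqrt{y_n})^2]$ in the Riemann sphere.

Let $\mathcal I$ be the union of $\{0\}$ with an arbitrarily small closed neighborhood of $[\lambda_-,\lambda_+]$ in $[0,\infty)$. The zeros of $\chi_n^*$ come from the factors $1+wa_i(I)$ and $1-w^2b_e(I)$. They are the points $1+y_n+\theta+y_n/\theta$ in $\Omega$ for which $|\theta|>\sqrt{y_n}$ and $\theta$ is one of the numbers $a_i(I)$ or $\pm\sqrt{b_e(I)}$.

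For a pair $x,x'$, we have
$$
b_e(I)=(x^\top x'/n)^2+(N-|x|^2-|x'|^2)/n^2.
$$
By Chebyshev's inequality, the last term exceeds any fixed $\epsilon$ in modulus with probability $O(n^{-3})$. It is therefore negligible simultaneously for all pairs. The bounds $\mathbb Ea_i(I)^2\le C/n$ and $\mathbb Eb_e(I)^2\le C/n^2$ show that the intensities in (i) have bounded mass on $\{|\theta|>\sqrt y\}$ and lose no mass at infinity.

Since the factors of $\chi_n^*$ are independent, the Poisson limit theorem gives the stated limit for its zeros. By Hurwitz's theorem, the zero-counting measure is a continuous function on $\{f\in\mathcal H(\Omega):f(\infty)=1\}$. Theorem 2.2 transfers the convergence to the zeros of $\chi_n$. Because $\infty\in\Omega$, no eigenvalue escapes to infinity. The formula for $\lambda_{\max}$ follows, since $\mathcal J$ is increasing on $(\sqrt y,\infty)$.

Lemma A.7 implies the Marchenko–Pastur law, so $\lambda_{\max}(M)\ge\lambda_+-o_{\mathbb P}(1)$. Applying (i) along subsequences gives (ii). ∎

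## D. Proof of Section 5

*Proof of Proposition 5.1.* Let $U=\eta^\top\eta'$. For $\eta^{\rm K}$, we have $|U|=d$ with probability $2/(d(d+2))$ and $|U|=\sqrt d$ with probability $d/(d+2)$. Otherwise $U=0$. Hence $\mathbb EU^4=3d^3/(d+2)$.

The same value is obtained when one or both vectors are replaced by independent copies of $\eta^{\rm S}$. Expanding the square therefore gives
$$
\big\|\mathbb E(\eta^{\rm K})^{\otimes4}-\mathbb E(\eta^{\rm S})^{\otimes4}\big\|_F^2=0.
$$
Both vectors are symmetric and isotropic, so their moments agree through order five. Both are $2$-regular, because on the sphere
$$
\operatorname{Var}(\eta^\top A\eta)=\frac{2d}{d+2}\Big(\|A\|_F^2-\frac{(\operatorname{Tr}A)^2}{d}\Big).
$$

In both cases, $a=0$ and $b=(U^2+2U-d)/n^2$. For $\eta^{\rm K}$, the distribution of $U$ gives $\binom n2\mathbb Eb^2\to y^2$ and $\nu_2=y^2\delta_{y^2}$. When $y>1$, it also gives $\pi_2=y^{-2}\delta_y$.

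For $\eta^{\rm S}$, the value of $\mathbb Eb^2$ is the same, while $\mathbb EU^8=O(d^4)$. Hence $\nu_2=y^2\delta_0$ and $\pi_2=0$. Both claims now follow from Theorems 3.1 and 4.1, since $\mathcal J(y)=2+2y$. ∎

## References

Bai, Z., Jiang, D., Yao, J. and Zheng, S. (2009). Corrections to LRT on large-dimensional covariance matrix by RMT. *Ann. Statist.* 37.

Bai, Z. and Silverstein, J. W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.* 32.

Bai, Z. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. *Statist. Sinica* 18.

Banerjee, D. and Ma, Z. (2017). Optimal hypothesis testing for stochastic block models with growing degrees. arXiv preprint.

Bobkov, S., Chistyakov, G. and Götze, F. (2020). Normal approximation for weighted sums under a second-order correlation condition. *Ann. Probab.* 48.

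Bordenave, C., Chafaï, D. and García-Zelada, D. (2022). Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probab. Theory Related Fields* 182.

Calderbank, A. R., Cameron, P. J., Kantor, W. M. and Seidel, J. J. (1997). $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proc. London Math. Soc.* 75.

Chafaï, D. and Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Related Fields* 170.

Chen, G. and Lyu, X. (2026). Tracy–Widom law for sample covariance matrices under quadratic form concentration. arXiv:2610.41416.

Coste, S. (2023). Sparse matrices: convergence of the characteristic polynomial seen from infinity. *Electron. J. Probab.* 28.

Diaconu, S. (2023). More limiting distributions for eigenvalues of Wigner matrices. *Ann. Probab.* 51.

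Fan, Z., Ma, R., Paquette, E. and Wang, Z. (2026). Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.

Guédon, O., Lytova, A., Pajor, A. and Pastur, L. (2014). The central limit theorem for linear eigenvalue statistics of the sum of independent random matrices of rank one. *Amer. Math. Soc. Transl. Ser. 2* 233.

Haagerup, U. and Thorbjørnsen, S. (2005). A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Ann. of Math.* 162.

Han, Y. (2024). Deformed Fréchet law for Wigner and sample covariance matrices with tail in crossover regime. arXiv preprint.

Hu, J., Li, W., Liu, Z. and Zhou, W. (2019). High-dimensional covariance matrices in elliptical distributions with application to spherical test. *Ann. Statist.* 47.

Jakubowski, A. (1986). Principle of conditioning in limit theorems for sums of random variables. *Ann. Probab.* 14.

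Letwin, B. (2026). The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.

Levinson, N. (1940). *Gap and Density Theorems.* American Mathematical Society.

Marcus, A., Spielman, D. and Srivastava, N. (2015). Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.* 182.

Mingo, J. and Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.* 262.

Najim, J. and Yao, J. (2016). Gaussian fluctuations for linear spectral statistics of large random covariance matrices. *Ann. Appl. Probab.* 26.

Nguyen, V. A., Si, N. and Blanchet, J. (2020). Robust Bayesian classification using an optimistic score ratio. *ICML*. arXiv:2007.04458.

Silverstein, J. W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *J. Multivariate Anal.* 55.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

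Yin, Y. and Zhou, W. (2026). Traces of complex dependence: The GHOST framework for high-dimensional covariance inference. arXiv:2605.11372.

Yin, Y. Q., Bai, Z. and Krishnaiah, P. R. (1988). On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probab. Theory Related Fields* 78.
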